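# A maximal theorem for elliptic products of Markov operators and almost everywhere convergence of forward–backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we extend Stein's maximal theorem to products $Q_n\cdots Q_1$ of noncommuting sub-Markov operators which may change arbitrarily at each step. The factors must be elliptic: they are dominated by a multiple of one symmetric sub-Markov operator, and are uniformly bounded and coercive relative to its energy. The products then converge almost everywhere on $L^p$, $1<p<\infty$, and the maximal constant depends only on $p$ and the ellipticity constant. Next, we study the anchored forward–backward algorithm in $L^2$, with weights and step sizes varying freely in compact admissible ranges, anchor weights $O(1/n)$ and dominated errors. We prove a maximal inequality when the increments of the operators are controlled by such families, and almost everywhere convergence under an exactness or nondegeneracy condition. Applications include equilibrium problems, convex programming and quasi-periodic products of conditional expectations.

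**Mathematics Subject Classification** 47A35 · 47H05 · 47H09

## 1 Introduction

Many problems of analysis and optimization ask for a fixed point of a nonexpansive mapping $S$ which is also a zero of a sum $A+B$ of monotone operators. The standard tools are the forward–backward step (Passty [15]) and an anchor term which forces strong convergence (Halpern [10], Wittmann [20]). Boikanyo and Moroşanu [2] and Yao and Shahzad [21] admitted nonsummable errors. Dadashi and Postolache [6] combined these ideas in the algorithm
$$x_{n+1}=\alpha_nSx_n+\beta_nJ_{\lambda_n}(x_n-\lambda_nAx_n)+\gamma_ne_n,\qquad \alpha_n+\beta_n+\gamma_n=1, \tag{1.1}$$
where $J_\lambda=(I+\lambda B)^{-1}$. A notable feature of (1.1) is that $\alpha_n$ and $\beta_n$ may oscillate freely in a compact subinterval of $(0,1)$. (Condition (e) of [6, Theorem 3.3] forces $\alpha_n\to0$ and is incompatible with this range. We do not use it.)

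In applications the unknown is often a function, and one wants its values. Strong convergence in $L^2$ does not guarantee that $x_n(\omega)$ converges at any point $\omega$. This leads to the question of almost everywhere (a.e.) convergence.

For one fixed linear operator, much is known. Burkholder and Chow [3] treated two alternating conditional expectations, and Stein [18] the powers of a symmetric Markov operator. Delyon and Delyon [9] settled periodic products of conditional expectations in $L^2$. Extensions to $L^p$ and to analytic positive contractions are due to Cohen [4], Cohen et al. [5] and Le Merdy and Xu [13]. For one nonlinear operator, see the counterexample of Krengel [12] and the positive result of Wittmann [19].

Much less is known when the operator changes and the factors do not commute. Rota's theorem [16] covers the symmetrized products $Q_1^*\cdots Q_n^*Q_n\cdots Q_1$. Bounds such as those of Aronson [1] depend on the geometry and dimension of the space. Sakai [17] proved convergence of quasi-periodic products of projections, but only in norm. We know of no general pointwise theorem which covers the varying weights of (1.1), even for symmetric Markov operators.

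In this paper, we prove such a theorem under three ellipticity conditions, none of which can be omitted. The proof uses the truncations of De Giorgi [8] and conjugation by weights in the manner of Davies [7]. Since no Sobolev inequality is available in space, we use an inequality in time at each point. The main new device is a weight built from the solution itself: a small negative power of its accumulated excess over a given level. The consequences for (1.1) concern operators controlled by elliptic families, not arbitrary nonexpansive mappings.

Section 2 contains the definitions and the weighted estimates. In Sect. 3, we prove the maximal theorem and the convergence theorems. Section 4 is devoted to applications.

## 2 Preliminaries

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $H=L^2(\mu)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. All functions are real. A linear operator is *sub-Markov* if it preserves positivity and is a contraction for the $L^1$ and $L^\infty$ norms.

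For a symmetric sub-Markov operator $R$, put $L=I-R$ and call $\mathcal E(f)=\langle Lf,f\rangle$ its *energy*. Let $\Pi$ be the orthogonal projection onto $\ker L$. It is sub-Markov by the mean ergodic theorem. We write $\mathbb D=\{1,2,4,\dots\}$.

**Definition 2.1** A family of sub-Markov operators is *elliptic* if there are a symmetric sub-Markov operator $R$ and $K\ge1$ such that every member $Q$ satisfies:

(E1) $Qf\le KRf$ for $f\ge0$;

(E2) $|\langle f-Qf,g\rangle|\le K\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}$ for $f,g\in H$;

(E3) $\mathcal E(f)\le K(\|f\|^2-\|Qf\|^2)$ for $f\in H$.

It is *weakly elliptic* if this holds with (E3) replaced by $\mathcal E(f)\le K\langle f-Qf,f\rangle$.

Since $\mathcal E(f)\le2\|f\|^2$, condition (E2) gives
$$\|f-Qf\|^2\le2K^2\mathcal E(f),\qquad \|f-Q^*f\|^2\le2K^2\mathcal E(f). \tag{2.1}$$
In particular, $Q$ fixes $\ker L$ pointwise.

**Example 2.2** A single symmetric sub-Markov operator $P$ is weakly elliptic, with $R=P$ and $K=1$. It is elliptic if it is positive semidefinite.

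Let $L_0\ge0$ be self-adjoint with sub-Markov resolvents $J_\lambda$. For $0<s<t$, the family $\{J_\lambda:s\le\lambda\le t\}$ is elliptic with $R=J_t$. Indeed, (E1) follows from $tJ_t-\lambda J_\lambda=(t-\lambda)J_tJ_\lambda$, and (E2) and (E3) follow from the spectral theorem.

**Lemma 2.3** *Let $\mathcal Q_1$ be weakly elliptic and $\mathcal Q_2$ elliptic, with energies $\mathcal E_1,\mathcal E_2$, and let $0<a\le1/2$. Then the operators $\theta Q_1+(1-\theta)Q_2$, with $Q_i\in\mathcal Q_i$ and $a\le\theta\le1-a$, form an elliptic family. If $\mathcal Q_1$ is elliptic, so is the family of products $Q_2Q_1$. In both cases the energy is equivalent to $\mathcal E_1+\mathcal E_2$, and all constants depend only on $a$ and the given constants.*

*Proof* Take $R=\frac14(R_1+R_2+R_1R_2+R_2R_1)$. Its energy is equivalent to $\mathcal E_1+\mathcal E_2$, because
$$0\le\langle f-R_1R_2f,f\rangle=\mathcal E_1(f)+\mathcal E_2(f)-\langle L_1f,L_2f\rangle\le2\mathcal E_1(f)+2\mathcal E_2(f).$$
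Condition (E1) is clear. So is (E2), by (2.1) and the identity $I-Q_2Q_1=(I-Q_1)+(I-Q_2)-(I-Q_2)(I-Q_1)$.

Put $\delta=\|f\|^2-\|Qf\|^2$. For a convex combination,
$$\delta\ge a(\|f\|^2-\|Q_1f\|^2)+a\mathcal E_2(f)/K+a^2\|Q_1f-Q_2f\|^2.$$
By (2.1), a multiple of $\delta$ bounds $\|f-Q_1f\|^2$, and hence also
$$2\langle f-Q_1f,f\rangle=\|f\|^2-\|Q_1f\|^2+\|f-Q_1f\|^2.$$
This gives (E3). For a product, use (2.1) together with
$$K\delta\ge\mathcal E_1(f)+\mathcal E_2(Q_1f),\qquad \mathcal E_2(f)\le2\mathcal E_2(Q_1f)+4\|f-Q_1f\|^2.\qquad\square$$

**Lemma 2.4** [11] *Let $R$ be sub-Markov and $G_N=(I+N(I-R))^{-1}$. For $0\le g\in L^1$ and $t>0$,*
$$\mu\{\sup_{N\in\mathbb D}G_Ng>t\}\le\|g\|_1/t.$$

This is Hopf's maximal inequality, since each $G_N$ is a convex combination of Cesàro means of $R$. We also use Hardy's inequality for nonnegative sequences:
$$\sum_{N\in\mathbb D}\frac1N\Big(\sum_{0\le n<2N}a_n\Big)^2\le C\sum_{n\ge0}a_n^2. \tag{2.2}$$
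It follows from the Cauchy–Schwarz inequality with weights $(n+1)^{\pm1/2}$.

For a finite sequence $a=(a_n)$, with Euclidean norm $|a|$, put
$$\Lambda(a)=|a|^{-2}\sum_na_n^4,\qquad \rho_n(a)=|a|^{-2}\sum_{k\ge n}a_k^2,\qquad \Theta_n(a)=\rho_n(a)a_n.$$
All three are defined to be zero at $a=0$.

**Lemma 2.5** *The mapping $\Theta$ is 5-Lipschitz. If $a_0=0$, then $\sum_{n\ge1}(a_n-a_{n-1})\Theta_n(a)\ge\Lambda(a)/2$.*

*Proof* The first claim follows from $0\le\rho_n\le1$ and $|\nabla\rho_n|\le4/|a|$. The sum is at least
$$\tfrac12\sum(a_n^2-a_{n-1}^2)\rho_n=\tfrac12\sum a_n^2(\rho_n-\rho_{n+1})=\tfrac12\Lambda(a).\qquad\square$$

In the rest of this section, $\Omega$ is finite and $Q_1,Q_2,\dots$ satisfy (E1)–(E3). Put $q_n(i,j)=\mu(i)Q_n(i,j)$ and $r(i,j)=\mu(i)R(i,j)$. Then $r$ is symmetric, $q_n\le Kr$, and
$$\mathcal E(f)=\tfrac12\sum_{i,j}r(i,j)(f(i)-f(j))^2+\int(1-R1)f^2\,d\mu.$$
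Consequently, if $\Psi$ is an $M$-Lipschitz mapping between Euclidean spaces and $\Psi(0)=0$, then
$$\sum_k\mathcal E(\Psi_k(f_1,\dots,f_m))\le M^2\sum_k\mathcal E(f_k). \tag{2.3}$$

**Lemma 2.6** *Let $f_n,g_n\ge0$ be finitely many functions with $\sum f_n^2\le\sigma^2$ and $\sum g_n^2\le\sigma^2$, where $\sigma\ge0$. Let $\phi>0$ and $0<\epsilon\le1$. Then*
$$\Big|\sum_n\big[\langle Q_nf_n,\phi^2g_n\rangle-\langle Q_n(\phi f_n),\phi g_n\rangle\big]\Big|\le K\epsilon\sum_n[\mathcal E(\phi f_n)+\mathcal E(\phi g_n)]+\frac{3K}\epsilon\Gamma_1,$$
*where $\Gamma_1=\sum_{i,j}r(i,j)\sigma_i\sigma_j(\phi_i-\phi_j)^2$.*

*Proof* Put $t_{ij}=\log(\phi_i/\phi_j)$ and $\nu_{ij}=\phi_i\phi_j\sum_nq_n(i,j)g_n(i)f_n(j)$. The sum to be estimated is $\sum\nu_{ij}(e^{t_{ij}}-1)$, and (E1) gives $0\le\nu_{ij}\le Kr(i,j)\phi_i\phi_j\sigma_i\sigma_j$.

For $t=t_{ij}$, both $|e^t-1-t|$ and $t^2$ are at most
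$$e^t+e^{-t}-2=(\phi_i-\phi_j)^2/(\phi_i\phi_j).$$
Also $|t-\epsilon\sin(t/\epsilon)|\le t^2/\epsilon$. Hence replacing $e^t-1$ by $\epsilon\sin(t/\epsilon)$ changes the sum by at most $2K\Gamma_1/\epsilon$.

With $a=\epsilon^{-1}\log\phi$, we have
$$\sum_{i,j}\nu_{ij}\sin(t_{ij}/\epsilon)=\sum_n\big[\langle Q_n(\phi f_n\cos a),\phi g_n\sin a\rangle-\langle Q_n(\phi f_n\sin a),\phi g_n\cos a\rangle\big].$$
Here $Q_n$ may be replaced by $Q_n-I$, since the extra terms cancel. Thus (E2) applies. Finally, $2(1-\cos s)\le s^2$ gives
$$\sum_n[\mathcal E(\phi f_n\cos a)+\mathcal E(\phi f_n\sin a)]\le\sum_n\mathcal E(\phi f_n)+\frac{\Gamma_1}{2\epsilon^2},$$
and likewise for $g_n$. The lemma follows. $\square$

**Lemma 2.7** *Let $1<p\le2$ and $\kappa=2/p$. Let $v_n,b_n\ge0$ satisfy $v_n\le Q_nv_{n-1}+b_n$ for $n\ge1$, with $v_n=0$ for $n=0$ and for all large $n$. Put $w_n=v_n^{p/2}$ and $\sigma=(\sum w_n^2)^{1/2}$. Then, for every $\phi\ge0$,*
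$$\mathcal E(\phi\sigma)+\int\phi^2\Lambda(w)\,d\mu\le C_1(\Gamma+\mathcal B),$$
*where $C_1=C_1(p,K)$ and*
$$\Gamma=\sum_{i,j}r(i,j)\sigma_i^{2-\kappa}\sigma_j^\kappa(\phi_i-\phi_j)^2,\qquad \mathcal B=\int\phi^2\sum_nb_nv_n^{p-1}\,d\mu.$$

*Proof* By continuity, we may assume $\phi>0$. Note that $1\le\kappa<2$, and that $\Gamma_1\le\Gamma$ by the symmetry of $r$. For $f,g\ge0$, put
$$\Delta(g,f)=g^{2-\kappa}f^\kappa-\kappa gf+(\kappa-1)g^2.$$
Multiplying the hypothesis by $v_n^{p-1}=w_n^{2-\kappa}$ and rearranging, we obtain, at each point $i$,
$$\kappa w_n(w_n-Q_nw_{n-1})\le\sum_jQ_n(i,j)\Delta(w_n(i),w_{n-1}(j))+(\kappa-1)(1-Q_n1)w_n^2+b_nv_n^{p-1}. \tag{2.4}$$

We claim that, for $0<\epsilon\le1$ and $s,t\ge0$,
$$s^2\Delta(g,f)\le(\kappa-1+\epsilon)(sg-tf)^2+C_\epsilon g^{2-\kappa}f^\kappa(s-t)^2. \tag{2.5}$$
Choose $M\ge4$ with $16M^{\kappa-2}\le\epsilon$. The arithmetic–geometric mean inequality gives $\Delta\le(\kappa-1)(g-f)^2$. If $f\le Mg$, then (2.5) follows from $s(g-f)=(sg-tf)+(t-s)f$ and $f^2\le M^{2-\kappa}g^{2-\kappa}f^\kappa$.

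If $f>Mg$, then $\Delta\le g^{2-\kappa}f^\kappa$. When $s\ge2t$, use $s^2\le4(s-t)^2$. When $s<2t$, we have $sg\le tf/2$, and so $s^2\Delta\le4M^{\kappa-2}t^2f^2\le\epsilon(sg-tf)^2$. This proves (2.5).

Set $W_n=\phi w_n$ and
$$D=\sum_{n\ge1}\big(\|W_n\|^2+\|W_{n-1}\|^2-2\langle Q_nW_{n-1},W_n\rangle\big)=2\sum_{n\ge1}\langle W_n-Q_nW_{n-1},W_n\rangle.$$
The $n$th term of the first sum is at least
$$\sum_{i,j}q_n(i,j)(W_n(i)-W_{n-1}(j))^2+\int(1-Q_n1)W_n^2\,d\mu.$$
It is also at least $\|W_{n-1}\|^2-\|Q_nW_{n-1}\|^2$. Hence (E3) gives $\sum\mathcal E(W_n)\le KD$.

Let $\zeta_n$ be either $1$ for all $n$ or $\rho_n(w)$ for all $n$. By Lemma 2.5 and (2.3), $\sum\mathcal E(\zeta_nW_n)\le25KD$. Multiply (2.4) by $\phi^2\zeta_n$, integrate, and sum over $n$. On the right, use (2.5), (E1) and Hölder's inequality in $n$. On the left, use Lemma 2.6 with $f_n=w_{n-1}$ and $g_n=\zeta_nw_n$. This gives
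$$\kappa\sum_n\langle W_n-Q_nW_{n-1},\zeta_nW_n\rangle\le(\kappa-1+53K^2\epsilon)D+C'_\epsilon\Gamma+\mathcal B. \tag{2.6}$$

For $\zeta_n=1$, the left side is $\kappa D/2$, and $\kappa/2>\kappa-1$. A small $\epsilon$ therefore yields $D\le C(\Gamma+\mathcal B)$. By (2.3), $\mathcal E(\phi\sigma)\le KD$.

For $\zeta_n=\rho_n(w)$, condition (E2) shows that replacing $Q_n$ by $I$ in the sum in (2.6) changes it by at most $5K^2D$. By Lemma 2.5, the resulting sum is at least $\frac12\int\phi^2\Lambda(w)\,d\mu$. This completes the proof. $\square$

## 3 Main results

We first prove the maximal theorem. We then add the anchor and the errors, and finally pass to algorithm (1.1).

**Theorem 3.1** *Let $Q_1,Q_2,\dots$ be sub-Markov operators satisfying* (E1)–(E3) *with the same $R$ and $K$. For $1<p<\infty$ and $f\in L^p$,*
$$\Big\|\sup_n|Q_n\cdots Q_1f|\Big\|_p\le C(p,K)\|f\|_p. \tag{3.1}$$
*Moreover, $Q_n\cdots Q_1f\to\Pi f$ almost everywhere and in $L^p$.*

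*Proof* Let $E$ be the orthogonal projection onto the span of the indicators of finitely many disjoint sets of finite positive measure. On the range of $E$, the operators $EQ_nE$ satisfy (E1)–(E3) with $ERE$ and the same $K$. These projections form a net converging strongly to $I$ in $L^p$. Hence it suffices to prove (3.1) for finite $\Omega$.

Put $u_0=f$ and $u_n=Q_nu_{n-1}$. By homogeneity and Marcinkiewicz interpolation with $L^\infty$, it is enough to show that
$$\mu\{\sup_nu_n>2\}\le C\|f\|_p^p\qquad(f\ge0,\ 1<p\le2). \tag{3.2}$$
Constants depend only on $p$ and $K$, and $N$ ranges over $\mathbb D$.

*Step 1: energy bounds.* For $g\ge0$ and $y=g^{p/2}$, Hölder's inequality gives
$$(Q_ng)^p\le(Q_ny)^{2(p-1)}(Q_ny^2)^{2-p}\le(p-1)(Q_ny)^2+(2-p)Q_ny^2.$$
Therefore
$$\|g\|_p^p-\|Q_ng\|_p^p\ge(p-1)(\|y\|^2-\|Q_ny\|^2).$$
For every constant $l\ge0$, we have $(u_n-l)^+\le Q_n(u_{n-1}-l)^+$. Telescoping and (E3) yield
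$$\sum_n\mathcal E\big([(u_n-l)^+]^{p/2}\big)\le C\|f\|_p^p. \tag{3.3}$$

Put $y_n=u_n^{p/2}$ and $h_n=y_n-Q_ny_{n-1}$. By Jensen's inequality, $h_n\ge0$, so $h_ny_n\le y_n^2-(Q_ny_{n-1})^2$. Since $\|y_n\|\le\|y_{n-1}\|$, the same telescoping gives
$$\sum_n\int h_ny_n\,d\mu\le C\|f\|_p^p. \tag{3.4}$$
For each $N$, choose $m=m(N)\in[N,2N)$ minimizing $\mathcal E(y_m)$. By (3.3),
$$\sum_NN\mathcal E(y_{m(N)})\le C\|f\|_p^p. \tag{3.5}$$

*Step 2: the selected times.* We show that
$$\mu\{\sup_Ny_{m(N)}>1/4\}\le C\|f\|_p^p. \tag{3.6}$$
The functions $g_n=(y_n-1/8)^+$ satisfy $g_n\le Q_ng_{n-1}+8h_ny_n$ and $g_0\le2y_0^2$. Put $g=g_0+8\sum h_ny_n$, so that $\|g\|_1\le C\|f\|_p^p$. Summing the inequalities and applying the positive operator $G_N$, we get
$$g_m\le G_Ng+\eta_N,\qquad \eta_N=(I-G_N)g_m+G_N\sum_{n=1}^m(Q_n-I)g_{n-1}.$$
The spectral theorem gives $\|(I-G_N)v\|^2\le N\mathcal E(v)$ and $\mathcal E(G_Nv)\le\|v\|^2/N$. By (E2) and (2.3),
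$$\|\eta_N\|\le(N\mathcal E(y_m))^{1/2}+KN^{-1/2}\sum_{n<2N}\mathcal E(y_n)^{1/2}.$$
Thus $\sum_N\|\eta_N\|^2\le C\|f\|_p^p$ by (2.2), (3.3) and (3.5). Lemma 2.4 and Chebyshev's inequality now give (3.6).

*Step 3: the first truncation.* Fix $N$, and put $l_k=2-2^{-k}$ for $k\ge0$. Let $\xi_0(n)$ be the indicator of $n>2N$, and let
$$\xi_k(n)=\min\{1,\,2^k(n/N-1-l_{k-1})^+\}\qquad(k\ge1).$$
Then $\xi_k(n)=1$ for $n\ge3N$, and $\xi_{k+1}(n)>0$ implies $\xi_k(n)=1$. Define
$$v_n^k=\xi_k(n)(u_n-l_k)^+\quad(n\le6N),\qquad v_n^k=0\quad(n>6N),$$
$$s_k=\Big(\frac1N\sum_n(v_n^k)^p\Big)^{1/2},\qquad \chi=\min\{1,(4y_m-1)^+\}.$$
These functions depend on $N$, and $s_k$ decreases with $k$. Each $n$ lies in at most three of the intervals $[N,6N]$. Hence (2.3), (3.3) and (3.5) give
$$\sum_NN[\mathcal E(s_k)+\mathcal E(\chi)]\le C\|f\|_p^p\qquad\text{for every }k. \tag{3.7}$$

Let $z_n=(y_n-y_m)^+$ for $m\le n\le6N$. Where $z_n>0$, we have $z_n-z_{n-1}\le y_n-y_{n-1}$. Also $0\le\Theta_n(z)\le y_n$. By Lemma 2.5,
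$$\frac12\int\Lambda(z)\,d\mu\le\sum_{m<n\le6N}\Big[\int h_ny_n\,d\mu+|\langle(I-Q_n)y_{n-1},\Theta_n(z)\rangle|\Big].$$
Since $\sum\mathcal E(\Theta_n(z))\le50\sum[\mathcal E(y_n)+\mathcal E(y_m)]$, condition (E2) and (3.3)–(3.5) yield
$$\sum_N\int\Lambda(z)\,d\mu\le C\|f\|_p^p.$$

At a point where $\chi<1$, we have $y_m<1/2$. There, $v_n^0>0$ implies $z_n\ge y_n/2\ge1/2$, and so $(v_n^0)^p\le4z_n^2\le16z_n^4$. By the Cauchy–Schwarz inequality, $\sum z_n^2\le5N\Lambda(z)$, whence $\sum z_n^4\le5N\Lambda(z)^2$. Thus $s_0^2\le80\min\{\Lambda(z),\Lambda(z)^2\}$ at that point. It follows that
$$\sum_N\int_{\{\chi<1\}}s_0^{2-2c}\,d\mu\le C\|f\|_p^p\qquad(0<c\le1/2). \tag{3.8}$$

*Step 4: the weight.* Let $\kappa=2/p$, $0<c\le(2-\kappa)/4$ and $k\ge1$. Put $\tau=\max\{s_k,\chi^2\}$ and
$$\phi_k=(\tau^{-c}-1)^+\ \text{ where }\tau>0,\qquad \phi_k=0\ \text{ where }\tau=0.$$
We have $v_n^k\le Q_nv_{n-1}^k+2^kN^{-1}v_n^0$. Hence Lemma 2.7 applies with $\sigma=\sqrt Ns_k$ and $\phi=\phi_k$. The weight vanishes where $\chi=1$ and is at most $s_k^{-c}$. By Hölder's inequality,
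$$\mathcal B\le2^k\int\phi_k^2s_0^\kappa s_k^{2-\kappa}\,d\mu\le2^k\int_{\{\chi<1\}}s_0^{2-2c}\,d\mu. \tag{3.9}$$

For $0<s\le t$, we have
$$s^{2-\kappa}t^\kappa(s^{-c}-t^{-c})^2\le C_2c^2(t^{1-c}-s^{1-c})^2,$$
with $C_2$ depending only on $p$. Indeed, by homogeneity take $t=1$ and $s=e^{-x}$. The left side is then at most $c^2x^2e^{-(2-\kappa)x/2}$, while $1-s^{1-c}\ge1-e^{-x/2}$. Points with $\tau=0$ contribute nothing to $\Gamma$. Therefore
$$\Gamma\le2C_2c^2N\mathcal E(\tau^{1-c}).$$

Let $\Psi(t)=\min\{t,t^{1-c}\}$, a 1-Lipschitz function on $[0,\infty)$. Considering the cases $\tau\le1$ and $\tau>1$, we find
$$\tau^{1-c}=\Psi\big(\max\{\phi_ks_k+s_k,\ \chi^{2-2c}\}\big).$$
By (2.3),
$$\mathcal E(\tau^{1-c})\le2\mathcal E(\phi_ks_k)+2\mathcal E(s_k)+4\mathcal E(\chi).$$
Now fix $c$ so small that also $4C_1C_2c^2\le1$. The term of $C_1\Gamma$ containing $\mathcal E(\phi_ks_k)$ is then absorbed by the left side of Lemma 2.7. Write $\Lambda_k=\Lambda\big(((v_n^k)^{p/2})_n\big)$. From (3.7)–(3.9), we conclude that
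$$\sum_N\int\phi_k^2\Lambda_k\,d\mu\le C2^k\|f\|_p^p. \tag{3.10}$$

*Step 5: iteration at each point.* Define $\delta>0$ by $16\delta^c=4^{-1/c}$. Let $X$ be the set of points at which, for some $N$, one of the following occurs:
$$\chi>0;\qquad \chi=0\text{ and }s_0>\delta;\qquad \phi_k^2\Lambda_k>4^k\text{ for some }k\ge1.$$
By (3.6), (3.8) and (3.10), $\mu(X)\le C\|f\|_p^p$.

Fix $N$ and a point outside $X$. If $s_k>0$, then $\phi_k\ge s_k^{-c}/2$, so $\Lambda_k\le4^{k+1}s_k^{2c}$. Moreover, $v_n^{k+1}>0$ implies $v_n^k>2^{-k-1}$. Hence
$$s_{k+1}^2\le\frac{4^{k+1}}N\sum_n(v_n^k)^{2p}=4^{k+1}\Lambda_ks_k^2\le16^{k+1}s_k^{2+2c}.$$
By induction, $s_k\le\delta4^{-(k-1)/c}$ for $k\ge1$. Thus $s_k\to0$, which forces $u_n\le2$ for $3N\le n\le6N$. These intervals cover all $n\ge3$, and Chebyshev's inequality handles $u_0,u_1,u_2$. This proves (3.2), and therefore (3.1).

*Step 6: convergence.* Return to general $\Omega$ and let $f\in H$. Let $\Pi_N$ be the spectral projection of $L$ for $[0,1/N]$. Then
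$$u_n-\Pi_Nf=(I-\Pi_N)u_n+\Pi_N\sum_{k=1}^n(Q_k-I)u_{k-1}.$$
By (E3), $\sum\mathcal E(u_n)\le K\|f\|^2$. Estimating as in Step 2, we obtain
$$\sum_N\frac1N\sum_{N\le n<2N}\|u_n-\Pi_Nf\|^2\le C\|f\|^2. \tag{3.11}$$
Since $\Pi_Nf\to\Pi f$ and $\|u_n-\Pi f\|$ is nonincreasing, $u_n\to\Pi f$ in $H$. Applying (3.1) from time $m$ onwards gives
$$\Big\|\sup_{n\ge m}|u_n-\Pi f|\Big\|\le C\|u_m-\Pi f\|\to0.$$
Hence the convergence holds a.e. The assertion for $L^p$ follows by density, (3.1) and dominated convergence. $\square$

**Remark 3.2** The a.e. convergence fails for $p=1$, already for powers of one symmetric operator [14]. Also, none of (E1)–(E3) can be omitted.

For (E2), let $Q$ be the mean of the identity and the shift on $\mathbb Z$, and let $R=(Q+Q^*)/2$. The maximal function of a point mass is of order $k^{-1/2}$ along a half-line, so it is not in $\ell^2$. For (E3), alternate the reflections $k\mapsto-k$ and $k\mapsto1-k$, and let $R$ be their mean. A point mass then travels to infinity.

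For (E1), let $N$ be large and even, and put $\eta=1/\log N$. Give $\mathbb Z\cup\{*\}$ the counting measure on $\mathbb Z$ and mass $\eta N$ at $*$. Let $P$ be the identity at $*$ and have Fourier symbol $(1-1/N)e^{-|\xi|}$, $|\xi|\le\pi$, on $\mathbb Z$. The kernel of $P^s$ on $\mathbb Z$ is
$$p_s(k)=\Big(1-\frac1N\Big)^s\frac{s\,(1-(-1)^ke^{-\pi s})}{\pi(s^2+k^2)}>0.$$
The Cauchy–Schwarz inequality on the Fourier side gives $\eta f(k)^2\le C\mathcal E_P(f)$, where $\mathcal E_P$ is the energy of $P$.

Let $X_n$ add $\eta(f(*)-f(n))$ to $f(n)$ and subtract $(f(*)-f(n))/N$ from $f(*)$. This operator is symmetric, Markov and positive semidefinite. By Lemma 2.3, $Q_n=X_nP$ satisfies (E2) and (E3) with absolute constants for
$$\mathcal E_P(f)+\eta(f(*)-f(n))^2\asymp\mathcal E_P(f)+\eta f(*)^2.$$
The right side is the energy of a symmetric sub-Markov operator independent of $n$.

Take $f=1_{\{*\}}$. Induction gives $0\le u_n\le u_n(*)$ and $u_n(*)\ge(1-1/N)^n\ge1/4$ for $n\le N$. Put $a_n=(Pu_{n-1})(n)$ and $b_n=\eta(u_{n-1}(*)-a_n)\ge0$. Then $a_n=\sum_{1\le s<n}p_s(s)b_{n-s}$, and $p_s(s)\ge1/(30s)$ for $s\le N$. Hence
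$$\sum_{n\le N}a_n\ge\frac{\log(N/2)}{30}\sum_{n\le N/2}b_n\ge\frac1{60}\Big(\frac N8-\sum_{n\le N}a_n\Big).$$
Since $u_n(n)\ge a_n$, we get $\|\sup_nu_n\|_p^p\ge488^{-p}N$. On the other hand, $\|f\|_p^p=N/\log N$. Thus (3.1) fails for every finite $p$.

**Theorem 3.3** *Let $Q_n$ be as in Theorem 3.1. Let $0\le\gamma_n\le\min\{1,M/n\}$, $x_0\in H$ and $\sup_n|e_n|\in H$. Define*
$$x_n=(1-\gamma_n)Q_nx_{n-1}+\gamma_ne_n.$$
*Then*
$$\Big\|\sup_n|x_n|\Big\|\le C(K,M)\Big(\|x_0\|+\Big\|\sup_n|e_n|\Big\|\Big).$$
*If $\sum\gamma_n=\infty$ and $e_n\to e$ a.e., then $x_n\to\Pi e$ a.e. and strongly.*

*Proof* Put $U_{n,k}=Q_n\cdots Q_{k+1}$ and $\pi_{n,k}=\prod_{k<j\le n}(1-\gamma_j)$, with the usual convention for empty products. By Theorem 3.1, the operators $\mathcal M_kf=\sup_{n\ge k}|U_{n,k}f|$ are uniformly bounded on $H$. For a sequence $a=(a_k)$, let
$$V_n(a)=\sum_{k=1}^n\pi_{n,k}\gamma_kU_{n,k}a_k.$$
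Then $x_n=\pi_{n,0}U_{n,0}x_0+V_n((e_k))$.

First, consider a constant sequence $h\in H$, and put $u_k=U_{k,0}h$. Since $V_n(u)=(1-\pi_{n,0})u_n$, it remains to study $V_n(h-u)$.

Let $I_N=[N,2N)$ and $\theta_N=\sum_{k\in I_N}\gamma_k\le M$. For $a$ supported in $I_N$, let $Y(a)$ be $\sup_n|V_n(a)|$ computed with $\gamma_j$ replaced by zero for $j\ge2N$. Thus $|V_n(a)|\le\pi_{n,2N-1}Y(a)$, and
$$\|Y(a)\|\le C\sum_{k\in I_N}\gamma_k\|a_k\|\le C\theta_N^{1/2}\Big(\frac1N\sum_{k\in I_N}\|a_k\|^2\Big)^{1/2}. \tag{3.12}$$

Suppose that $D\in\mathbb D$, $D\le N$, and that $g$ has spectral support in $[1/D,2]$ with respect to $L$. We claim that
$$\|Y(g1_{I_N})\|\le C\theta_N^{1/2}(D/N)^{1/4}\|g\|. \tag{3.13}$$
Split $I_N$ into at most $2N/\ell$ intervals $I$ of length at most $\ell=\lceil\sqrt{ND}\rceil$. On each $I$, solve $v_k=(1-\gamma_k)Q_kv_{k-1}+\gamma_kg$, starting from zero. Since $|\langle g,v\rangle|\le\|g\|(D\mathcal E(v))^{1/2}$, condition (E3) gives
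$$\|v_k\|^2\le\|v_{k-1}\|^2-\frac{\mathcal E(v_{k-1})}K+\frac{\mathcal E(v_k)}{4K}+4KD\gamma_k^2\|g\|^2.$$
Summing, we see that the final value $v_I$ satisfies $\|v_I\|^2\le8KD\|g\|^2\sum_{k\in I}\gamma_k^2$. Separating the completed intervals from the current one, we have
$$Y(g1_{I_N})\le\sum_I\mathcal M_{\max I}v_I+\max_I\sum_{k\in I}\gamma_k\mathcal M_kg.$$
The squared norm of the right side is at most $C(ND/\ell+\ell)\|g\|^2\sum_{k\in I_N}\gamma_k^2$. Since $\sum_{k\in I_N}\gamma_k^2\le M\theta_N/N$, this proves (3.13).

Let $h_D$ be the spectral part of $h$ in $(1/D,2/D]$. On $I_N$, write
$$h-u_k=(\Pi_Nh-u_k)+\sum_{D\le N}h_D.$$
By (3.11)–(3.13) and Young's convolution inequality,
$$Y((h-u)1_{I_N})=\theta_N^{1/2}Z_N,\qquad\text{where }\sum_N\|Z_N\|^2\le C\|h\|^2.$$
Moreover,
$$\sum_{N\le n}\pi_{n,2N-1}\theta_N\le M+e^M\sum_{k\le n}\gamma_k\exp\Big(-\sum_{j=k}^n\gamma_j\Big)\le M+e^M.$$
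Therefore
$$|V_n(h-u)|\le\sum_{N\le n}\pi_{n,2N-1}\theta_N^{1/2}Z_N\le C\Big(\sum_NZ_N^2\Big)^{1/2}.$$
This proves $\|\sup_n|V_n(h)|\|\le C\|h\|$. If $\sum\gamma_n=\infty$, each term with fixed $N$ tends to zero, and the remaining terms are bounded by a tail of the last series. Hence $V_n(h)\to\Pi h$ a.e.

Finally, positivity gives $|V_n((e_k))|\le V_n(\sup_k|e_k|)$, and the maximal inequality follows. If $\sum\gamma_n=\infty$ and $e_n\to e$ a.e., put $E_m=\sup_{k\ge m}|e_k-e|$. The contribution of the indices $k<m$ tends to zero a.e., so
$$\limsup_n|V_n((e_k-e))|\le\Pi E_m.$$
Since $\|E_m\|\to0$, we get $x_n\to\Pi e$ a.e. Strong convergence follows by domination. $\square$

The operators $Q_n$ are arbitrary within an elliptic family, so they may depend on the iterates. This allows nonlinear mappings.

We say that $T:H\to H$ is *controlled* by a family $\mathcal Q$ if, for all $x,y\in H$, there is $Q\in\mathcal Q$ such that
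$$|Tx-Ty|\le Q|x-y|.$$
The control is *exact* if $Q$ can be chosen with $Tx-Ty=Q(x-y)$. A mapping controlled by sub-Markov operators is nonexpansive. Recall that $A$ is $\alpha$-inverse strongly monotone if and only if $I-2\alpha A$ is nonexpansive.

**Theorem 3.4** *Let $S,A:H\to H$, let $B$ be maximal monotone, and let $\alpha,\varepsilon>0$. Assume that $S$ and $I-2\alpha A$ are controlled by weakly elliptic families, and that the resolvents $J_\lambda$, $\varepsilon\le\lambda\le2\alpha$, are controlled by one elliptic family. Let $\mathcal N$ be the common null space of the three energies, and assume that*
$$Z=F(S)\cap(A+B)^{-1}(0)\ne\emptyset,$$
*where $F(S)$ is the fixed point set of $S$. Let $\{x_n\}$ be generated by* (1.1) *from $x_1\in H$, under the following conditions:*

(a) $0\le\gamma_n\le M/n$;

(b) $\sup_n|e_n|\in H$ *and* $e_n\to0$ *a.e.*;

(c) $\alpha_n\ge\varepsilon$ *and* $\beta_n\ge\varepsilon$;

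(d) $\varepsilon\le\lambda_n\le2\alpha-\varepsilon$.

*Then, for every $z\in Z$,*
$$\Big\|\sup_n|x_n-z|\Big\|\le C\Big(\|x_1-z\|+\Big\|\sup_n|e_n-z|\Big\|\Big),$$
*where $C$ depends only on $\alpha,\varepsilon,M$ and the ellipticity constants.*

*Suppose in addition that all three controls are exact, or that $\mathcal N=\{0\}$. If $\sum\gamma_n=\infty$, then $\{x_n\}$ converges almost everywhere and strongly to the minimum-norm solution $P_Z(0)$. If $\gamma_n\equiv0$, it converges in both senses to $P_Z(x_1)$.*

*Proof* Put $\theta_n=\alpha_n/(\alpha_n+\beta_n)\in[\varepsilon,1-\varepsilon]$ and
$$T_n=\theta_nS+(1-\theta_n)J_{\lambda_n}(I-\lambda_nA).$$
Then $x_{n+1}=(1-\gamma_n)T_nx_n+\gamma_ne_n$, and $T_nz=z$ for $z\in Z$.

The mapping $I-\lambda_nA$ is a convex combination of $I$ and $I-2\alpha A$, with both coefficients at least $\varepsilon/(2\alpha)$. Three applications of Lemma 2.3 show that all $T_n$ are controlled by one elliptic family, whose energy has null space $\mathcal N$. Hence there are $Q_n$ in this family such that
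$$|x_{n+1}-z|\le(1-\gamma_n)Q_n|x_n-z|+\gamma_n|e_n-z|. \tag{3.14}$$
Comparison with the linear recursion of Theorem 3.3 gives the maximal inequality.

Let $\mathcal N=\{0\}$, so that $\Pi=0$. The same comparison, with Theorem 3.3 or Theorem 3.1, gives $x_n\to z$ a.e. and strongly. Since $z\in Z$ was arbitrary, $Z=\{z\}$.

Now let the controls be exact. Then (3.14) holds as an equality without absolute values. Hence $x_n\to z-\Pi z$ if $\sum\gamma_n=\infty$, and $x_n\to z+\Pi(x_1-z)$ if $\gamma_n\equiv0$.

It remains to check that $Z=z+\mathcal N$. Every controlling operator fixes $\mathcal N$ pointwise, which gives $z+\mathcal N\subset Z$. Conversely, if $z'\in Z$, then $z'-z=Q(z'-z)$ for a member $Q$ of the elliptic family above. By (E3), $z'-z\in\mathcal N$. The two limits are therefore the stated projections. $\square$

**Remark 3.5** No condition is imposed on $\alpha_{n+1}-\alpha_n$ or $\lambda_{n+1}-\lambda_n$. Condition (b) holds whenever $\sum\|e_n\|^2<\infty$, and it also allows errors which decay arbitrarily slowly.

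We leave open whether $\gamma_n=O(1/n)$ can be weakened to $\gamma_n\to0$. When the control is not exact and $\mathcal N\ne\{0\}$, we have proved only the maximal inequality.

## 4 Applications

We begin with equilibrium problems and convex programming. Let $k\ge0$ be a symmetric measurable kernel with $\int k(\omega,\omega')\,d\mu(\omega')\le1$. Let $\psi\in C^2(\mathbb R)$ be even, with $\psi(0)=0$ and $0<\varepsilon\le\psi''\le1$. For $g\in H$, put
$$\Phi(x)=\frac12\iint\psi(x(\omega)-x(\omega'))\,k(\omega,\omega')\,d\mu\,d\mu-\langle g,x\rangle,\qquad A=\nabla\Phi.$$
Let $D=\{x\in H:a\le x\le b\}$ be nonempty, where $a,b$ are measurable and may take infinite values. The minimizers of $\Phi$ on $D$ are the solutions of the equilibrium problem
$$x\in D,\qquad\langle Ax,y-x\rangle\ge0\quad\forall y\in D. \tag{4.1}$$

**Theorem 4.1** *Let $S$ be controlled by a weakly elliptic family, and suppose that some solution of* (4.1) *is fixed by $S$. Assume either that $D=H$ and the control of $S$ is exact, or that $\iint(f(\omega)-f(\omega'))^2k\,d\mu\,d\mu>0$ for every nonzero $f\in H$. Let*
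$$x_{n+1}=\alpha_nSx_n+\beta_nP_D(x_n-\lambda_nAx_n)+\gamma_ne_n,\qquad \alpha_n+\beta_n+\gamma_n=1.$$
*If* (a)–(d) *hold with $\alpha=1/2$ and $\sum\gamma_n=\infty$, then $\{x_n\}$ converges a.e. and strongly to the common solution of minimum norm.*

*Proof* For a symmetric function $c$ with values in $[\varepsilon,1]$, put
$$L_cf(\omega)=\int c(\omega,\omega')(f(\omega)-f(\omega'))k(\omega,\omega')\,d\mu(\omega').$$
By the mean value formula, $Ax-Ay=L_c(x-y)$ for such a $c$, depending on $x$ and $y$. The operators $I-L_c$ are symmetric and sub-Markov. They are dominated by $2R$, where $R=I-L_1/2$, and their energies are uniformly equivalent to that of $R$. Thus $I-A$ is exactly controlled by a weakly elliptic family.

The resolvent $P_D$ of the normal cone of $D$ is controlled by $\{I\}$, exactly when $D=H$. Theorem 3.4 now applies. $\square$

The second alternative holds for every nonzero convolution kernel on $\mathbb R^d$, by Plancherel's theorem.

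The next result extends the theorems of [4, 9] from periodic to quasi-periodic orders.

**Theorem 4.2** *Let $E_1,\dots,E_d$ be conditional expectations on a probability space, and let $\Pi$ be the projection onto the intersection of their ranges. Suppose that every $m$ consecutive terms of the sequence $\{i_n\}\subset\{1,\dots,d\}$ contain all $d$ indices. Then, for $1<p<\infty$ and $f\in L^p$,*
$$\Big\|\sup_n|E_{i_n}\cdots E_{i_1}f|\Big\|_p\le C(p,m)\|f\|_p,$$
*and $E_{i_n}\cdots E_{i_1}f\to\Pi f$ almost everywhere.*

*Proof* By Example 2.2 and Lemma 2.3, each product of length $m$ containing all the $E_i$ is elliptic, with energy equivalent to $\sum_i\|f-E_if\|^2$. There are at most $m^m$ such products. The mean of their operators $R$ therefore serves for all of them, with a constant depending only on $m$. Group the factors into blocks of length $m$, and apply Theorem 3.1 to each residue class of $n$ modulo $m$. $\square$

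Finally, we obtain a bound for diffusions with merely measurable coefficients, independent of the underlying graph.

**Theorem 4.3** *Let $\Omega$ be finite, with positive weights $\mu(i)$. Let $c$ and $c_t$ be symmetric conductances, measurable in $t$, with $0\le c\le c_t\le Mc$. Every solution of*
$$\mu(i)\,\partial_tu_t(i)=\sum_jc_t(i,j)(u_t(j)-u_t(i))$$
*satisfies $\|\sup_{t\ge0}|u_t|\|_p\le C(p,M)\|u_0\|_p$ for $1<p<\infty$.*

*Proof* Write the equation as $\partial_tu=-L_tu$, and let $L^c$ be the operator with conductances $c$. For small $h>0$, the operators
$$Q_n=I-\int_{(n-1)h}^{nh}L_t\,dt$$
are symmetric, Markov and positive semidefinite. They satisfy (E1)–(E3) with $R=I-hL^c$ and $K=\max\{2,M\}$. Their products converge to the solution uniformly on bounded time intervals as $h\to0$. The conclusion follows from (3.1). $\square$

## References

1. Aronson, D.G.: Bounds for the fundamental solution of a parabolic equation. Bull. Am. Math. Soc. **73**, 890–896 (1967)
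2. Boikanyo, O.A.; Moroşanu, G.: A proximal point algorithm converging strongly for general errors. Optim. Lett. **4**, 635–641 (2010)
3. Burkholder, D.L.; Chow, Y.S.: Iterates of conditional expectation operators. Proc. Am. Math. Soc. **12**, 490–495 (1961)
4. Cohen, G.: Iterates of a product of conditional expectation operators. J. Funct. Anal. **242**, 658–668 (2007)
5. Cohen, G.; Cuny, C.; Lin, M.: Almost everywhere convergence of powers of some positive $L_p$ contractions. J. Math. Anal. Appl. **420**, 1129–1153 (2014)
6. Dadashi, V.; Postolache, M.: Forward–backward splitting algorithm for fixed point problems and zeros of the sum of monotone operators. Arab. J. Math. **9**, 89–99 (2020)
7. Davies, E.B.: Explicit constants for Gaussian upper bounds on heat kernels. Am. J. Math. **109**, 319–333 (1987)
8. De Giorgi, E.: Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. Mem. Accad. Sci. Torino (3) **3**, 25–43 (1957)
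9. Delyon, B.; Delyon, F.: Generalization of von Neumann's spectral sets and integral representation of operators. Bull. Soc. Math. France **127**, 25–41 (1999)
10. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
11. Krengel, U.: Ergodic Theorems. de Gruyter, Berlin (1985)
12. Krengel, U.: An example concerning the nonlinear pointwise ergodic theorem. Israel J. Math. **58**, 193–197 (1987)
13. Le Merdy, C.; Xu, Q.: Maximal theorems and square functions for analytic operators on $L^p$-spaces. J. Lond. Math. Soc. **86**, 343–365 (2012)
14. Ornstein, D.: On the pointwise behavior of iterates of a self-adjoint operator. J. Math. Mech. **18**, 473–477 (1968)
15. Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. **72**, 383–390 (1979)
16. Rota, G.-C.: An "Alternierende Verfahren" for general positive operators. Bull. Am. Math. Soc. **68**, 95–102 (1962)
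17. Sakai, M.: Strong convergence of infinite products of orthogonal projections in Hilbert space. Appl. Anal. **59**, 109–120 (1995)
18. Stein, E.M.: On the maximal ergodic theorem. Proc. Natl. Acad. Sci. USA **47**, 1894–1897 (1961)
19. Wittmann, R.: Hopf's ergodic theorem for nonlinear operators. Math. Ann. **289**, 239–253 (1991)
20. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
21. Yao, Y.; Shahzad, N.: Strong convergence of a proximal point algorithm with general errors. Optim. Lett. **6**, 621–628 (2012)
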